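# On the Optimal Computational Cost of Subsampling for SDEs with Finite-Sum Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient Langevin dynamics (SGLD) and the Euler–Maruyama (EM) method both approximate the invariant measure of an SDE whose drift is an average of $m$ terms. We determine the cost of the best possible method. The terms are $L$-Lipschitz and $K$-dissipative, need not be gradients, and are evaluated in mini-batches of size $s$. Put $\kappa=L/K$. In high dimension, after a set-up cost of order at most $m$, reaching the accuracy guaranteed by $n$ independent samples costs $n\kappa\min(m,s+\kappa)$ evaluations, up to logarithmic factors. The lower bound holds for all adaptive randomised algorithms. Hence subsampling can reduce this cost exactly when $m\gg\kappa$. Moreover, the $\sqrt m$ speed-up that variance reduction gives for finding the zero of the drift is impossible for the invariant measure. The upper bound is attained by a subsampled Gauss–Legendre scheme, although the drift is only Lipschitz.

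## 1. Introduction

SGLD [2] replaces a drift that is a sum over a large data set by a sum over a small mini-batch. Each step becomes cheaper and noisier. Whether this lowers the cost of reaching a given mean-square error has been studied in many works, e.g. [1, 3, 4, 5, 6, 8].

Majka, Nagapetyan, Szpruch, Wu and Zhuang [1], following [7], pose the question for the equation

$$dX_t=a(X_t)\,dt+\beta\,dW_t,\qquad a=\frac1m\sum_{i=1}^m b_i, \tag{1.1}$$

in $\mathbb R^d$. Every $b_i$ is $L$-Lipschitz and $K$-dissipative, and no gradient structure is assumed. The invariant measure $\pi$ then has no explicit density in general. They write the cost as a product of four factors: the number of paths, the time horizon, the number of steps per unit time, and the cost of a step.

In this paper we minimise the cost over all algorithms. We find that the optimum is again such a product, and that its factors are

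$$n,\qquad K^{-1},\qquad L,\qquad \min(m,s+\kappa).$$

Here $n$ is the number of exact samples that plain Monte Carlo would use, $s$ is the batch size and $\kappa=L/K$. In high dimension, no use of control variates, memory or adaptivity improves the order of this product.

For the upper bound, the difficulty is that the drift may rotate about $\kappa$ times per relaxation time. Euler steps must then be of order $K/L^2$, and the usual analysis of higher-order schemes needs smoothness that the drift lacks. We compare a Gauss–Legendre scheme with a *time average* of the exact solution. The average is analytic in time, and dissipativity bounds the error caused by averaging. This permits steps of order $1/L$.

For the lower bound, we hide a signal under skew-symmetric random matrices. Their average has norm up to order $K\sqrt\kappa$, far above the damping. A known fast rotation cancels the effect of this noise on $\pi$, while the noise still corrupts every evaluation.

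### Comparison to [1] and other earlier work

The paper [1] takes $\beta=m^{-1/2}$, treats $d,K,L$ as constants, and assumes bounded second derivatives of $a$. It derives sufficient costs for one EM estimator and one SGLD estimator. For $s\ll m$ and root-mean-square error $\varepsilon$, these costs cross at $m\asymp\varepsilon^{-1}$. We track all parameters, drop the smoothness assumption and prove lower bounds. In the range where our bounds match, the crossover between optimal methods is at $m\asymp\kappa$.

For gradient drifts, control variates [3, 4] and multilevel Monte Carlo [5, 6] improve the dependence on $m$ and $\varepsilon$. We use both. Lower bounds are known for subsampling MCMC [8], for noisy gradient oracles [9, 10, 11], and for log-concave sampling with exact gradients [12]. These concern other models and do not give the product above.

The closest complexity result concerns the equation $a(x)=0$. Variance reduction solves it with $m+\sqrt m\,\kappa$ evaluations up to logarithms [13, 14]; see [15] for lower bounds. Savings of this kind also exist for sampling with gradient drifts [10]. Corollary 2.7 shows that the rate $m+\sqrt m\,\kappa$ is unattainable for sampling from (1.1).

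Several tools are borrowed:

- The energy identity for Gauss collocation is Wanner's [16]. Collocation with Picard iteration was used for sampling in [19].
- Inequality (4.1) is the transportation formula for monotone operators [17]. For linear semigroups, the benefit of high order on rough solutions goes back to [18].
- Signals planted in Wigner matrices were used for query lower bounds in [20]. Lemma 4.6 adapts the van Trees inequality [21].
- Our random matrix is of Rosenzweig–Porter type [22], and we analyse it by standard resolvent methods [23].

### Paper structure

Section 2 gives the setting, the scheme and the main results. Section 3 describes the model behind the lower bound. Section 4 contains the analysis and the proofs of the main results. Three auxiliary lemmas are proved in Appendices A and B.

## 2. Main results

### 2.1. Preliminaries and assumptions

We consider (1.1) with arbitrary $\beta>0$. The first two assumptions are those of [1].

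**Assumption 2.1** (Lipschitz continuity). For all $i,x,y$, we have $|b_i(x)-b_i(y)|\le L|x-y|$.

**Assumption 2.2** (Dissipativity). For all $i,x,y$, we have $\langle x-y,b_i(x)-b_i(y)\rangle\le-K|x-y|^2$.

The drift then has a unique zero $x^*$, and (1.1) has a unique invariant measure $\pi$. By Itô's formula,

$$\int|x-x^*|^2\,\pi(dx)\le \frac v2,\qquad v:=\frac{d\beta^2}{K}. \tag{2.1}$$

**Assumption 2.3** (Starting point). We have $|x^*|^2\le v$ and $\frac1m\sum_i|b_i(0)-a(0)|^2\le\sigma^2$.

We allow $\sigma=\infty$. Remark 2.10 removes the condition on $x^*$.

A *query* consists of a point $x$ and a set $S$ of $s$ indices. It returns $(b_i(x))_{i\in S}$ and costs $s$. An algorithm knows the parameters and the observable $f$. It may choose its queries adaptively and at random, and only queries are charged.

Let $\mathrm{Cost}_s(f,\varepsilon)$ be the least $N$ for which some algorithm never spends more than $N$ and returns $\widehat\pi(f)$ with

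$$\mathbb E|\widehat\pi(f)-\pi(f)|^2\le\varepsilon^2$$

whenever Assumptions 2.1–2.3 hold. The case $s=m$ describes all full-batch methods, and $s=1$ imposes no restriction.

The constants $c,C$, and those implicit in $\lesssim$ and $\gtrsim$, are absolute. The accuracy is measured by

$$n:=v/\varepsilon^2 .$$

This is the number of paths used for EM in [1] when $f$ is 1-Lipschitz.

### 2.2. Numerical scheme

Fix a step size $h$ and integers $q,k_0\ge1$. Put $t_k=kh$. Let $c_j$ and $w_j>0$, $1\le j\le q$, be the Gauss–Legendre nodes and weights on $[0,1]$, and put $t_{k,j}=t_k+c_jh$.

*Noise.* Let $W$ be two-sided and let $\varphi$ be the density of $\mathcal N(0,h^2)$. Define

$$Z(t)=\beta\int_{\mathbb R}\varphi(t-u)\,dW_u .$$

Finitely many values of $Z$, for one or several step sizes, form a Gaussian vector with explicit covariance. They can therefore be sampled exactly.

*Subsampling.* Let $S_k$ be independent uniform subsets of size $s$, independent of $W$. Set

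$$B_k(x)=a(0)+\frac1s\sum_{i\in S_k}\big(b_i(x)-b_i(0)\big).$$

Each $B_k$ is $L$-Lipschitz and $K$-dissipative. The variance formula for sampling without replacement gives

$$\mathbb EB_k(x)=a(x),\qquad \mathbb E|B_k(x)-a(x)|^2\le\rho L^2|x|^2,\qquad \rho:=\frac{m-s}{s(m-1)}, \tag{2.2}$$

where $\rho=0$ if $s=m$.

*One step.* Start from $Y_{-k_0}=0$. Given $Y_k$, put $y^{(0)}\equiv Y_k$. For $0\le l<q$, let $y^{(l+1)}$ be the polynomial of degree at most $q$ with

$$y^{(l+1)}(t_k)=Y_k,\qquad (y^{(l+1)})'(t_{k,j})=B_k\big(y^{(l)}(t_{k,j})\big)+Z(t_{k,j}),\quad 1\le j\le q. \tag{2.3}$$

Set $Y_{k+1}=y^{(q)}(t_{k+1})$. The output is $Y_0$. Once $a(0)$ is known, a step uses at most $q^2+1$ queries.

### 2.3. Results on computational cost

**Theorem 2.4** (Upper bound). *Let $f:\mathbb R^d\to\mathbb R^r$ be 1-Lipschitz, with $r$ arbitrary, and let $n\ge1$. Then*

$$\mathrm{Cost}_s(f,\varepsilon)\lesssim\min\Big(m,\frac{\sigma^2}{K^2\varepsilon^2}\Big)+n\kappa\min(m,s+\kappa)\log^5(2n\kappa).$$

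For $1\le r\le d$, put $f_r(x)=(x_1,\dots,x_r)$ and $n_r=r\beta^2/(K\varepsilon^2)$. Thus $\pi(f_d)$ is the mean of $\pi$, and $n_d=n$. Put also $\ell=1+d^{-1}\log m$.

**Theorem 2.5** (Lower bound). *There is an absolute constant $n_0$ such that, if $d\ge5$, $\kappa\ge32$ and $n_r\ge n_0$, then*

$$\mathrm{Cost}_s(f_r,\varepsilon)\gtrsim\min\Big(m,\frac{\sigma^2}{K^2\varepsilon^2}\Big)+\min\Big(\frac{n_r\kappa^2}{\ell},\,n_r\kappa m,\,md\Big)+s\min(n_r\kappa,d). \tag{2.4}$$

*The last two terms are necessary even if $b_i(0)=0$ for all $i$. They are also necessary for linear $b_i$, if $f_r$ is replaced by a suitable smooth 1-Lipschitz observable.*

The two theorems give the optimal cost.

**Corollary 2.6** (Optimal cost). *Let $\kappa\ge32$, $n\ge n_0$ and $d\ge\max(5,\log m)$. Suppose that one of the following holds:*

1. *$n\kappa\le d$;*
2. *$s\le\kappa$ and $n\kappa\min(m,\kappa)\le md$.*

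*Then, up to absolute constants and a factor of at most $\log^5(2n\kappa)$, both $\mathrm{Cost}_s(f_d,\varepsilon)$ and the supremum of $\mathrm{Cost}_s(f,\varepsilon)$ over vector-valued 1-Lipschitz $f$ equal*

$$\min\Big(m,\frac{\sigma^2}{K^2\varepsilon^2}\Big)+\frac{d\beta^2}{K\varepsilon^2}\times
\begin{cases}\kappa m,& m\le\kappa,\\ \kappa^2,& s\le\kappa\le m,\\ \kappa s,&\kappa\le s.\end{cases} \tag{2.5}$$

The same three regimes govern the cost of a single sample.

**Corollary 2.7** (Cost of one sample). *Let $\kappa\ge32$ and $d\ge\max(\kappa,\log m)$, and suppose that $x^*=0$ is known. The least cost of producing a random point whose law is within 2-Wasserstein distance $\sqrt{v/(4n_0)}$ of $\pi$ lies between*

$$c\,\kappa\min(m,s+\kappa)\qquad\text{and}\qquad C\kappa\min(m,s+\kappa)\log^2\kappa .$$

**Remark 2.8** (When subsampling helps). If $m\le\kappa$, a full-batch method is optimal up to logarithms. If $m\gg\kappa$, subsampling reduces the second term of (2.5) by the factor $m/\kappa$, and all batch sizes $s\le\kappa$ are equally good. For $m=\kappa$ and $s=1$, finding $x^*$ costs about $\kappa^{3/2}$, whereas one sample from $\pi$ costs about $\kappa^2$.

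**Remark 2.9** (How far EM and SGLD are from optimal). For $b_i(x)=(-K+\mathrm i\sqrt{L^2-K^2})x$ on $\mathbb C$, Euler steps are stable only if $h<2K/L^2$. One relaxation time then costs at least $s\kappa^2/2$. Thus EM loses a factor $\kappa$ against the best full-batch method.

In the scaling $\beta=m^{-1/2}$, with $d,K,L,s$ fixed and $\varepsilon^2\le v$, Theorem 2.4 gives the order $m+\varepsilon^{-2}m^{-1}$ up to logarithms. The corresponding orders in [1] are $\varepsilon^{-3}$ for EM and $\varepsilon^{-4}m^{-1}$ for SGLD.

**Remark 2.10** (Cold start). Suppose only that $|x^*|\le R$, where $R^2>v$. Proposition 4.3 with $\beta=0$ and $\delta=1/4$ divides the mean-square distance to $x^*$ by four. Move the origin to the output, recompute $a(0)$, and repeat. This gives $\mathbb E|x^*|^2\le v$ at cost

$$C\big(m+\kappa\min(m,s+\kappa)\log^2(2\kappa)\big)\log(2R^2/v).$$

That suffices for the proof of Theorem 2.4 with $\sigma=\infty$.

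**Remark 2.11** (Scope). The bounds match when the budget is at most of order $d$ passes over the data. Linear examples cannot give more, since $d+1$ passes identify an affine drift. We do not determine the cost beyond this range. For scalar observables, the lower bound involves $n_1$ and the upper bound involves $n=dn_1$. Finally, the lower bound uses non-gradient drifts and is not claimed for gradient ones.

## 3. A worst-case Ornstein–Uhlenbeck model

By rescaling time and space we may take $K=1/2$, $L=\kappa/2$ and $\beta=1$. Fix integers $r\le p\le d/5$ with $r$ dividing $p$. Write

$$x=(y,z,x')\in\mathbb R^r\times\mathbb C^{2p}\times\mathbb R^{d-r-4p}.$$

Split $\mathbb C^{2p}$ into $p$ blocks $\mathbb C^2$. On block $l$, define block-diagonal matrices $D,\Omega,E$ and a unit vector $u_l$ by

$$D=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad \Omega=\omega_l I,\qquad E=\begin{pmatrix}0&-\mathrm i\\ \mathrm i&0\end{pmatrix},\qquad u_l=\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix}.$$

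Here $\omega_l$ is the $l/p$-quantile of the semicircle law on $[-\kappa/4,\kappa/4]$.

Divide the blocks into groups $I_1,\dots,I_r$ of size $p/r$. Let $E_j$ equal $E$ on the blocks of $I_j$ and vanish elsewhere, so that $\sum_jE_j^2=I$. The map $F:\mathbb C^{2p}\to\mathbb R^r$ given by

$$F_j(z)=\sqrt{r/p}\,\sum_{l\in I_j}\big(1-\cos(\operatorname{Re}u_l^*z)\big)$$

is smooth and 1-Lipschitz.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $\mathrm{GUE}(\lambda)$ be the law on Hermitian $2p\times2p$ matrices with density proportional to $\exp(-p\|G\|_F^2/\lambda^2)$. For $\theta\in[-1,1]^r$ and independent $G_1,\dots,G_m\sim\mathrm{GUE}(\lambda)$, set

$$H_i=\Omega+\sum_j\theta_jE_j+G_i,\qquad b_i(y,z,x')=\big(-y+F(z),\,-(D+\mathrm iH_i)z,\,-x'\big). \tag{3.1}$$

Each $b_i$ is $\frac12$-dissipative and vanishes at the origin. Its Lipschitz constant is at most $4+\kappa/4+\|G_i\|$. For $\kappa\ge32$, Assumptions 2.1–2.3 therefore hold on the event

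$$\max_i\|G_i\|\le\kappa/8. \tag{3.2}$$

The average of the $H_i$ is $H=\Omega+\sum_j\theta_jE_j+G$, where $G\sim\mathrm{GUE}(\gamma)$ and $\gamma^2=\lambda^2/m$. Put

$$A=-D-\mathrm iH,\qquad \Sigma=\int_0^\infty e^{tA}e^{tA^*}dt .$$

Then $\|e^{tA}\|\le e^{-t}$ and $\|\Sigma\|\le1/2$. Under $\pi$, the variable $\operatorname{Re}u_l^*z$ is centred Gaussian with variance $u_l^*\Sigma u_l$. Hence $\pi(f_r)=\pi(F)=\mu(H)$, where

$$\mu_j(H)=\sqrt{r/p}\,\sum_{l\in I_j}\big(1-e^{-u_l^*\Sigma u_l/2}\big)\in\big[0,\sqrt{p/r}\big]. \tag{3.3}$$

If we delete $F(z)$ from (3.1), the drift becomes linear, and $\pi(F)$ is still $\mu(H)$.

## 4. Theoretical analysis and proofs

### 4.1. Properties of the exact solution

In Sections 4.1 and 4.2 we use only Assumptions 2.1 and 2.2, and we allow $\beta=0$. Put $V=v+|x^*|^2$. Let $(X_t)_{t\in\mathbb R}$ be the stationary solution driven by $W$, obtained by letting the starting time tend to $-\infty$. By (2.1), $\mathbb E|X_t|^2\le2V$.

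For a Lipschitz vector field $B$, define

$$\bar X(t)=\int\varphi(t-u)X_u\,du,\qquad \bar B(t)=\int\varphi(t-u)B(X_u)\,du,$$

$$\Gamma_B(t)=\langle\bar B(t),\bar X(t)\rangle-\int\varphi(t-u)\langle B(X_u),X_u\rangle\,du .$$

Both lemmas below are proved in Appendix A.

**Lemma 4.1** (Smoothness of the average). *We have $\bar X'=\bar a+Z$ and $\mathbb E|\bar X^{(j)}(t)|^2\le2V\,j!\,h^{-2j}$ for all $j\ge0$. If $Lh\le1$, then $\mathbb E|\bar X(0)-X_0|^2\le3LhV$.*

**Lemma 4.2** (Averaging nearly preserves dissipativity). *If $B$ is $K$-dissipative, then for every $x$,*

$$\langle B(x)-\bar B(t),\,x-\bar X(t)\rangle\le-K|x-\bar X(t)|^2+\Gamma_B(t). \tag{4.1}$$

*Moreover, $\mathbb E\,\Gamma_a(t)\le KLhv$.*

The factor $K$ in the last bound compensates for the accumulation of errors over a time of order $1/K$.

### 4.2. Analysis of the collocation scheme

**Proposition 4.3.** *Let $\delta\in(0,1]$. There are $h,q,k_0$, depending only on $K,L,\rho,\delta$, such that $\mathbb E|Y_0-X_0|^2\le\delta V$. Given $a(0)$, the cost of computing $Y_0$ is at most*

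$$C\kappa\,s(1+\kappa\rho)\,\delta^{-1}\log(2/\delta)\log^2(2\kappa/\delta).$$

*Proof.* For a small absolute constant $c_*\le1/2$, choose $h$ and then the least $q$ such that

$$Lh(1+\kappa\rho)=c_*\delta,\qquad 2^{-q}\le c_*\delta Kh. \tag{4.2}$$

Fix a step $k$. Put $e_k=Y_k-\bar X(t_k)$ and $M^2=V+\mathbb E|e_k|^2$. For random functions of time, let

$$\langle g,\tilde g\rangle_k=\mathbb E\sum_jw_j\langle g(t_{k,j}),\tilde g(t_{k,j})\rangle,\qquad\|g\|_k^2=\langle g,g\rangle_k .$$

Gauss quadrature is exact up to degree $2q-1$. So every random polynomial $g$ of degree at most $q$ satisfies

$$\mathbb E|g(t_{k+1})|^2-\mathbb E|g(t_k)|^2=2h\langle g',g\rangle_k, \tag{4.3}$$

$$\mathbb E\sup_{t_k\le t\le t_{k+1}}|g(t)-g(t_k)|^2\le h\,\mathbb E\int_{t_k}^{t_{k+1}}|g'|^2dt=h^2\|g'\|_k^2. \tag{4.4}$$

**Step 1: the Picard iteration.** We have $|B_k(x)|\le L(\sqrt V+|x|)$ and $h^2\mathbb E|Z(t)|^2\le Khv\le V$. Since $Lh\le1/2$, induction in (2.3) using (4.4) gives

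$$\|y^{(l)}\|_k+h\|(y^{(l)})'\|_k\le CM,\qquad \|y^{(l+1)}-y^{(l)}\|_k\le C2^{-l}M .$$

Hence $y=y^{(q)}$ satisfies

$$h\|y'-B_k(y)-Z\|_k\le C2^{-q}M. \tag{4.5}$$

Let $\hat y^{(l)}$ be the iterates started from the same $Y_k$, with $a$ in place of $B_k$. They obey the same bounds and do not depend on $S_k$. By (2.2) and (4.4),

$$\|y^{(l+1)}-\hat y^{(l+1)}\|_k\le\tfrac12\|y^{(l)}-\hat y^{(l)}\|_k+CLh\sqrt\rho\,M .$$

Thus $\hat y=\hat y^{(q)}$ satisfies

$$\|y-\hat y\|_k\le CLh\sqrt\rho\,M. \tag{4.6}$$

**Step 2: the energy identity.** Let $\tilde X$ be the Taylor polynomial of $\bar X$ at $t_k$ of degree $q$. Lemma 4.1 and the integral form of the remainder give, for $t\in[t_k,t_{k+1}]$,

$$\|\tilde X(t)-\bar X(t)\|_{L^2}+h\|\tilde X'(t)-\bar X'(t)\|_{L^2}\le C\frac{\sqrt{(q+1)!}}{q!}\sqrt V\le C2^{-q}\sqrt V. \tag{4.7}$$

Put $g=y-\tilde X$. Then $g(t_k)=e_k$, and $\|g\|_k$, $h\|g'\|_k$ and $\|g(t_{k+1})\|_{L^2}$ are at most $CM$. Apply (4.3), and then use (4.5), (4.7) and $\bar X'=\bar a+Z$. The noise $Z$ cancels, and we obtain

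$$\mathbb E|e_{k+1}|^2\le\mathbb E|e_k|^2+2h\langle B_k(y)-\bar a,\,y-\bar X\rangle_k+C2^{-q}M^2. \tag{4.8}$$

**Step 3: the drift term.** Write $B_k(y)-\bar a=(B_k(y)-\bar B_k)+\zeta$, where $\zeta=\bar B_k-\bar a$. The map $B\mapsto\Gamma_B$ is linear and $S_k$ is independent of $X$. Hence $\mathbb E\Gamma_{B_k}=\mathbb E\Gamma_a$, and Lemma 4.2 gives

$$\langle B_k(y)-\bar B_k,\,y-\bar X\rangle_k\le-K\|y-\bar X\|_k^2+KLhV .$$

Given $W$ and the earlier batches, $\zeta$ is centred and $\hat y-\bar X$ is fixed. Also $\|\zeta\|_k^2\le2\rho L^2V$ by (2.2). Therefore (4.6) yields

$$\langle\zeta,y-\bar X\rangle_k=\langle\zeta,y-\hat y\rangle_k\le CL^2h\rho M^2 .$$

**Step 4: contraction.** By (4.4), $\|e_k\|_{L^2}\le\|g\|_k+h\|g'\|_k$. Furthermore,

$$\|B_k(y)-\bar a\|_k\le L\|y-\bar X\|_k+\|B_k(\bar X)\|_k+\|\bar a\|_k\le L\|y-\bar X\|_k+CL\sqrt V .$$

Together with (4.5) and (4.7), these bounds give

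$$\mathbb E|e_k|^2\le5\|y-\bar X\|_k^2+CL^2h^2V+C4^{-q}M^2 .$$

Inserting this and Step 3 into (4.8), we get

$$\mathbb E|e_{k+1}|^2\le\big(1-\tfrac25Kh\big)\mathbb E|e_k|^2+CKLh^2V+C(L^2h^2\rho+2^{-q})M^2 .$$

By (4.2), for small $c_*$ this implies

$$\mathbb E|e_{k+1}|^2\le\big(1-\tfrac15Kh\big)\mathbb E|e_k|^2+Cc_*\delta KhV .$$

Initially $\mathbb E|e_{-k_0}|^2\le2V$. Taking $k_0=\lceil C(Kh)^{-1}\log(2/\delta)\rceil$ gives $\mathbb E|e_0|^2\le\delta V/4$. Lemma 4.1 gives $\mathbb E|\bar X(0)-X_0|^2\le\delta V/4$, which proves the error bound. The cost is at most $k_0(q^2+1)s$, and $q\le C\log(2\kappa/\delta)$. ∎

Note that $s(1+\kappa\rho)\le s+\kappa$. Alternatively, we can run the scheme with the full batch, for which $\rho=0$. A full evaluation can be assembled from queries of size $s$ at cost at most $2m$. So $s(1+\kappa\rho)$ may be replaced by $\min(m,s+\kappa)$ in Proposition 4.3.

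### 4.3. Analysis of the worst-case model

We use the notation of Section 3, and put

$$A_0=-D-\mathrm i\Omega,\qquad \alpha=\frac8\kappa+\frac4p .$$

The first lemma is proved in Appendix B. It allows $\gamma$ to be a small multiple of $\sqrt{\min(\kappa,p)}$.

**Lemma 4.4** (Fast rotation suppresses the noise). *If $G\sim\mathrm{GUE}(\gamma)$ and $\gamma^2\alpha\le1/16$, then*

$$\mathbb E\int_0^\infty\|e^{t(A_0-\mathrm iG)}-e^{tA_0}\|_F^2\,dt\le192\,\gamma^2\alpha\,p .$$

Let $\mathbb E_\theta$ denote expectation with $\theta$ fixed, and put $\bar\mu(\theta)=\mathbb E_\theta\,\mu(H)$.

**Lemma 4.5** (The mean responds to the signal). *There is an absolute $\tau\in(0,1/4]$ such that, if $\gamma^2\alpha\le\tau^2$ and $\theta\in[-\tau,\tau]^r$, then*

$$\mathbb E_\theta|\mu(H)-\bar\mu(\theta)|^2\le\frac{r\gamma^2}{p},\qquad \sum_{j=1}^r\partial_j\bar\mu_j(\theta)\ge\frac{\sqrt{pr}}{64}.$$

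*Proof.* Differentiate $A\Sigma+\Sigma A^*+I=0$ with respect to $H$ in a Hermitian direction $\Delta$. The derivative of $\Sigma$ is

$$\dot\Sigma(\Delta)=-\mathrm i\int_0^\infty e^{tA}(\Delta\Sigma-\Sigma\Delta)e^{tA^*}dt, \tag{4.9}$$

so $\|\dot\Sigma(\Delta)\|_F\le\frac12\|\Delta\|_F$. By (3.3), the derivative of $\mu_j$ is

$$\tfrac12\sqrt{r/p}\;\operatorname{tr}\big(Q_j\dot\Sigma(\Delta)\big),\qquad Q_j=\sum_{l\in I_j}e^{-u_l^*\Sigma u_l/2}\,u_lu_l^* .$$

Since $\|Q_j\|_F\le\sqrt{p/r}$, each $\mu_j$ is 1-Lipschitz in the Frobenius norm. The Gaussian Poincaré inequality gives the first claim.

For the second claim, put $T=\sum_j\operatorname{tr}(Q_j\dot\Sigma(E_j))$. It suffices to show that $\mathbb E_\theta T\ge p/32$. Define $T_0$ in the same way, keeping $Q_j$ but replacing $(A,\Sigma)$ in (4.9) by $(A_0,\Sigma_0)$, where $\Sigma_0=(2D)^{-1}$. On each block,

$$-\mathrm i\int_0^\infty e^{tA_0}(E\Sigma_0-\Sigma_0E)e^{tA_0^*}dt=\frac1{12}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

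Hence $T_0\ge e^{-1/4}p/12\ge p/16$.

Let $P_j$ be the projection onto the blocks of $I_j$. Both $Q_j$ and $E_j$ are supported on these blocks and have norm at most one. Thus, for all matrices $U,U'$,

$$\Big|\sum_j\operatorname{tr}(Q_jUE_jU')\Big|\le\sum_j\|P_jUP_j\|_F\|P_jU'P_j\|_F\le\|U\|_F\|U'\|_F. \tag{4.10}$$

Put $\mathcal E^2=\int_0^\infty\|e^{tA}-e^{tA_0}\|_F^2\,dt$. Then $\|\Sigma-\Sigma_0\|_F\le\sqrt2\,\mathcal E$. Replace the factors $e^{tA}$, $\Sigma$ and $e^{tA^*}$ in (4.9) one at a time and apply (4.10). This gives $|T-T_0|\le C\sqrt p\,\mathcal E$.

By Duhamel's formula, $\|e^{tA}-e^{t(A_0-\mathrm iG)}\|\le\tau te^{-t}$. With Lemma 4.4 we obtain $\mathbb E_\theta\mathcal E\le C\tau\sqrt p$. So $\mathbb E_\theta T\ge p/16-C\tau p\ge p/32$ for small $\tau$. ∎

From now on, $\theta_1,\dots,\theta_r$ are independent of each other and of the $G_i$, with density $\psi(t)\propto(\tau^2-t^2)_+^2$. This density has Fisher information $10/\tau^2$.

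**Lemma 4.6** (Information in $N$ evaluations). *Let $\hat\mu$ be the bounded output of an algorithm that spends at most $N$ on the drift (3.1). Then*

$$\mathbb E|\hat\mu-\bar\mu(\theta)|^2\ge\frac{\big(\sum_j\mathbb E\,\partial_j\bar\mu_j(\theta)\big)^2}{4pN/\lambda^2+10r/\tau^2}.$$

*Proof.* By conditioning on its random seed, we may assume that the algorithm is deterministic. Evaluating $b_i$ at $(y,z,x')$ is equivalent to observing $H_iz$.

Let $\Pi_i$ be the orthogonal projection onto the complex span of the vectors $z$ submitted to $b_i$. Then $\sum_i\operatorname{rank}\Pi_i\le N$. On Hermitian matrices, define the orthogonal projection

$$\mathcal P_i\Delta=\Delta-(I-\Pi_i)\Delta(I-\Pi_i).$$

Fix $\theta$. The answers determine the matrices $\mathcal P_iG_i$. Given the answers, the remainders $G_i-\mathcal P_iG_i$ are independent centred Gaussians on $\ker\mathcal P_i$, with variance $\lambda^2/(2p)$ in each direction. This follows by induction on the evaluations, since each one reveals Gaussian coordinates chosen from the earlier answers.

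Put $N_j=(2p/\lambda^2)\sum_i\operatorname{tr}(E_jG_i)$, and let $M_j$ be its conditional expectation given $\theta$ and the answers. The output is a function of $(H_i)$. Differentiating the Gaussian density of $(H_i)$ gives

$$\partial_j\mathbb E_\theta\hat\mu_j=\mathbb E_\theta[\hat\mu_jN_j]=\mathbb E_\theta[\hat\mu_jM_j].$$

Also $\mathbb E_\theta M_j=0$. Subtracting the expected conditional variance of $N_j$ from its variance gives

$$\mathbb E_\theta M_j^2=\frac{2p}{\lambda^2}\,\mathbb E_\theta\sum_i\|\mathcal P_iE_j\|_F^2 .$$

Since $\sum_jE_j^2=I$,

$$\sum_j\|\mathcal P_iE_j\|_F^2\le2\sum_j\|E_j\Pi_i\|_F^2=2\operatorname{rank}\Pi_i .$$

Therefore $\sum_j\mathbb E_\theta M_j^2\le4pN/\lambda^2$.

Integration by parts in $\theta_j$ now yields

$$\mathbb E\Big[(\hat\mu_j-\bar\mu_j(\theta))\Big(M_j+\frac{\psi'}{\psi}(\theta_j)\Big)\Big]=\mathbb E\,\partial_j\bar\mu_j(\theta).$$

The variables $M_j$ and $(\psi'/\psi)(\theta_j)$ are orthogonal. Sum over $j$ and apply the Cauchy–Schwarz inequality. ∎

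### 4.4. Proofs of the cost results

*Proof of Theorem 2.4.* First average $b_i(0)$ over a uniform subset of $\min(m,1+\lceil4\sigma^2/(K\varepsilon)^2\rceil)$ indices. Rounding up to whole batches adds at most $s$ to the cost. The resulting estimate $\hat a_0$ satisfies $\mathbb E|\hat a_0-a(0)|^2\le K^2\varepsilon^2/4$.

Using $\hat a_0$ in place of $a(0)$ is the same as running the scheme for the terms $b_i+\hat a_0-a(0)$. Let $\tilde\pi$ and $\tilde V$ correspond to these terms. By dissipativity, both the zero and the stationary solution move by at most $|\hat a_0-a(0)|/K$. Thus

$$\mathbb E|\tilde\pi(f)-\pi(f)|^2\le\varepsilon^2/4,\qquad \mathbb E\tilde V\le Cv .$$

Condition on $\hat a_0$. Let $Y^{[j]}$ be the output of Proposition 4.3 with $\delta=2^{-j}$, with the same $W$ for all $j$. Put

$$\Delta_0=f(Y^{[0]}),\qquad\Delta_j=f(Y^{[j]})-f(Y^{[j-1]})\quad(j\ge1).$$

All $Y^{[j]}$ approximate the same random variable, so $\mathbb E|\Delta_j-\mathbb E\Delta_j|^2\le C2^{-j}\tilde V$.

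For a large absolute $C_1$, let $J=\lceil\log_2(C_1n)\rceil$. For each $0\le j\le J$, average $\lceil C_1n(J+1)2^{-j}\rceil$ copies of $\Delta_j$, with all copies independent. Add these averages. As an estimator of $\tilde\pi(f)$, the sum has squared bias at most $2^{-J}\tilde V$ and variance at most $C\tilde V/(C_1n)$. After averaging over $\hat a_0$, its mean-square error is at most $\varepsilon^2/4$ if $C_1$ is large. The total mean-square error is then at most $\varepsilon^2$.

Each of the $J+1$ levels costs at most $Cn(J+1)\kappa\min(m,s+\kappa)\log^3(2n\kappa)$. This proves the theorem. ∎

*Proof of Theorem 2.5.* We prove the three terms of (2.4) separately.

**The second term.** Normalise as in Section 3. Replace $r$ by $\min(r,\lfloor d/5\rfloor)$, which reduces $n_r=2r/\varepsilon^2$ by a factor of at most ten. Let $p$ be the largest multiple of $r$ not exceeding $d/5$, so that $p\ge d/10$. By increasing $\varepsilon$, we may assume $n_r\le n_0\ell md$ without changing the second term.

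For a small absolute $c_0$, chosen after $n_0$, set

$$\lambda^2=c_0\min\big(\kappa^2/\ell,\ \kappa m,\ md/n_r\big).$$

Then $\gamma^2\le c_0\min(\kappa,d/n_r)$. Hence $\gamma^2\alpha\le48c_0\le\tau^2$ and $\gamma^2/p\le1/n_r$.

We use the standard Gaussian bound $\mathbb P(\|G_i\|>C\lambda+t)\le e^{-pt^2/\lambda^2}$. For small $c_0$, it shows that (3.2) fails with probability at most

$$m\exp\big(-c(d+\log m)/c_0\big)\le\frac1{n_rp}.$$

Take an algorithm with cost $N$ and mean-square error at most $\varepsilon^2$. Run it on (3.1), stopping it at budget $N$ if necessary. Project its output onto $[0,\sqrt{p/r}]^r$ and call the result $\hat\mu$. By (3.3), the projection does not increase the error, and $|\hat\mu-\mu(H)|^2\le p$ always. Therefore

$$\mathbb E|\hat\mu-\mu(H)|^2\le\varepsilon^2+\frac1{n_r}\le\frac{3r}{n_r}.$$

Lemmas 4.5 and 4.6, together with $r\le p$, now give

$$\frac{8r}{n_r}\ge\mathbb E|\hat\mu-\bar\mu(\theta)|^2\ge\frac{c\,r}{N/\lambda^2+1}.$$

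The last constant $c$ depends on neither $c_0$ nor $n_0$. For large $n_0$ we conclude that $N\gtrsim n_r\lambda^2$, as required.

**The third term.** Take the model for $m=1$ and repeat its single term $m$ times. A query then costs $s$ and reveals one evaluation. By the second term with $m=1$, at least $c\min(n_r\kappa,d)$ queries are needed.

In both constructions $b_i(0)=0$. Both arguments apply unchanged to the linear version of (3.1) with the observable $F$.

**The first term.** If $\sigma<4K\varepsilon$, this term is dominated by the third. Otherwise, let $k=\max(1,\lceil16K^2\varepsilon^2m/\sigma^2\rceil)\le m$. Choose a uniform set $I$ of $k$ indices and an independent uniform sign $\chi$. With $\mathbf e$ the first basis vector, put

$$b_i(x)=-Kx+4\chi K\varepsilon\,\frac mk\,\mathbf 1_{i\in I}\,\mathbf e .$$

The mean of $\pi$ is $x^*=4\chi\varepsilon\,\mathbf e$, and Assumption 2.3 holds if $n_0\ge16$.

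Suppose $N\le m/(2k)$, and consider the run of the algorithm on the terms $b_i(x)=-Kx$. It misses $I$ with probability at least $1/2$. On that event the actual run is identical, so its output does not depend on $\chi$. The mean-square error is then at least $8\varepsilon^2$, a contradiction. Hence $N>m/(2k)\gtrsim\min(m,\sigma^2/(K\varepsilon)^2)$. ∎

*Proof of Corollary 2.6.* Take $r=d$ and note that $\ell\le2$. Under condition 1, the last two terms of (2.4) sum to at least $\frac12n\kappa(\min(m,\kappa)+s)$. Under condition 2, the second term is at least $\frac12n\kappa\min(m,\kappa)$. In both cases this is at least $\frac14n\kappa\min(m,s+\kappa)$. Theorem 2.4 gives the matching upper bound. ∎

*Proof of Corollary 2.7.* The upper bound is Proposition 4.3 with $\delta=1/(4n_0)$, since $a(0)=0$ and $V=v$.

Conversely, let $Y$ be the output of such a sampler. Then $|\mathbb EY-\pi(f_d)|^2\le\delta v$ and $\mathbb E|Y|^2\le3v$. The average of $\lceil1/\delta\rceil$ independent outputs estimates $\pi(f_d)$ with mean-square error at most $4\delta v=v/n_0$. The last two terms of (2.4), with $n_d=n_0$, give the claim. ∎

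## Appendix A. Proofs for Section 4.1

*Proof of Lemma 4.1.* Convolving (1.1) with $\varphi$ gives $\bar X'=\bar a+Z$. In terms of Hermite polynomials, $|\varphi^{(j)}(t)|=h^{-j}|\mathrm{He}_j(t/h)|\varphi(t)$. Hence $\|\varphi^{(j)}\|_{L^1}\le\sqrt{j!}\,h^{-j}$, and Minkowski's inequality gives the derivative bounds.

By (2.1), $\mathbb E|a(X_t)|^2\le L^2v/2$. So (1.1) gives

$$\mathbb E|X_u-X_0|^2\le L^2u^2v+2Kv|u| .$$

Integrate against $\varphi(u)$ and use Jensen's inequality and $K\le L$. ∎

*Proof of Lemma 4.2.* Expanding the inner product gives

$$\int\varphi(t-u)\langle B(x)-B(X_u),x-X_u\rangle\,du=\langle B(x)-\bar B(t),x-\bar X(t)\rangle-\Gamma_B(t).$$

By dissipativity and Jensen's inequality, the left side is at most $-K|x-\bar X(t)|^2$. This proves (4.1).

By stationarity we may take $t=0$. Itô's formula gives $\mathbb E\langle a(X_u),X_u\rangle=-d\beta^2/2$. Since $\mathbb E|\bar X(t)|^2$ is constant, $\mathbb E\langle\bar X',\bar X\rangle=0$. Using $\bar a=\bar X'-Z$, we obtain

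$$\mathbb E\,\Gamma_a(0)=\tfrac12d\beta^2-\mathbb E\langle Z(0),\bar X(0)\rangle. \tag{A.1}$$

Suppose first that $a\in C^1$. For $t\ge u$, let $J_{u,t}$ solve $\partial_tJ_{u,t}=\nabla a(X_t)J_{u,t}$ with $J_{u,u}=I$. Dissipativity gives $\|J_{u,t}\|\le1$. Hence $\|J_{u,t}-I\|\le L(t-u)$ and

$$\operatorname{tr}J_{u,t}\ge d\big(1-L(t-u)\big).$$

Gaussian integration by parts with respect to $W$ gives

$$\mathbb E\langle Z(0),X_t\rangle=\beta^2\int_{-\infty}^t\varphi(u)\,\mathbb E\operatorname{tr}J_{u,t}\,du .$$

Consequently,

$$\mathbb E\langle Z(0),\bar X(0)\rangle\ge d\beta^2\iint_{u<t}\varphi(u)\varphi(t)\big(1-L(t-u)\big)\,du\,dt\ge d\beta^2\big(\tfrac12-Lh\big).$$

By (A.1), $\mathbb E\,\Gamma_a(0)\le d\beta^2Lh=KLhv$.

For Lipschitz $a$, mollify in space. This preserves $K$ and $L$, and the mollified drifts $a_\eta$ converge to $a$ uniformly. The stationary solutions differ by at most $\|a_\eta-a\|_\infty/K$, so the bound passes to the limit. ∎

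## Appendix B. Proof of Lemma 4.4

In this appendix $\pi$ denotes the usual constant. Put $P=2p$. For $\omega\in\mathbb R$, define

$$R=(\Omega+G-\omega-\mathrm i)^{-1},\qquad R_0=(\Omega-\omega-\mathrm i)^{-1},\qquad g=\frac{\operatorname{tr}R}{P},\qquad g_0=\frac{\operatorname{tr}R_0}{P}.$$

The spectral theorem gives

$$\|R\|\le1,\qquad \|R\|_F^2=P\operatorname{Im}g,\qquad \int\operatorname{Im}g\,d\omega=\pi,$$

and the same holds for $R_0$ and $g_0$.

**Step 1: the unperturbed trace.** The Stieltjes transform of the semicircle law on $[-\kappa/4,\kappa/4]$ is bounded in modulus by $8/\kappa$. The empirical distribution function of the $\omega_l$ is within $1/p$ of that of the semicircle law. The function $x\mapsto(x-\omega-\mathrm i)^{-1}$ has total variation $\pi$. Hence $|g_0|\le\alpha$.

**Step 2: the perturbed trace.** Gaussian integration by parts gives $\mathbb E[GR]=-\gamma^2\mathbb E[gR]$. Since $R=R_0-R_0GR$,

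$$\mathbb ER-R_0=\gamma^2R_0\,\mathbb E[gR].$$

Put $\nu=(\mathbb E|g|^2)^{1/2}$. For any deterministic $U$ with $\|U\|\le1$, the Cauchy–Schwarz inequality gives

$$\frac1P\big|\mathbb E\operatorname{tr}U(R-R_0)\big|\le\gamma^2\nu\,\big(\operatorname{Im}g_0\cdot\mathbb E\operatorname{Im}g\big)^{1/2}. \tag{B.1}$$

Taking $U=I$ yields $|\mathbb Eg|\le\alpha+\gamma^2\alpha^{1/2}\nu^{3/2}$. The Gaussian Poincaré inequality and $1/P\le\alpha$ give

$$\mathbb E|g-\mathbb Eg|^2\le\frac{\gamma^2}{P^3}\,\mathbb E\|R^2\|_F^2\le\frac{\gamma^2\nu}{P^2}\le\gamma^2\alpha^2\nu .$$

Thus

$$\nu\le\alpha+\gamma^2\alpha^{1/2}\nu^{3/2}+\gamma\alpha\,\nu^{1/2}.$$

If $\gamma^2\alpha\le1/16$ and $\nu=4\alpha$, the right side is at most $2\alpha$, which is impossible. Now $\nu$ is continuous in $\gamma$, and $\nu\le\alpha$ at $\gamma=0$. Hence $\nu\le4\alpha$ throughout the range $\gamma^2\alpha\le1/16$.

**Step 3: the resolvents.** We have

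$$\|R-R_0\|_F^2=\operatorname{Im}\operatorname{tr}(R-R_0)-2\operatorname{Re}\operatorname{tr}R_0^*(R-R_0).$$

Apply (B.1) with $U=I$ and $U=R_0^*$, and integrate in $\omega$. By the Cauchy–Schwarz inequality,

$$\int\mathbb E\|R-R_0\|_F^2\,d\omega\le12\pi\gamma^2\alpha P. \tag{B.2}$$

**Step 4: the semigroups.** Put $\mathcal R=(\Omega+G-\omega-\mathrm iD)^{-1}$ and $\mathcal R_0=(\Omega-\omega-\mathrm iD)^{-1}$. Both have norm at most one. With $D'=D-I$, the resolvent identity gives

$$\mathcal R-\mathcal R_0=(I+\mathrm i\mathcal RD')(R-R_0)(I+\mathrm iD'\mathcal R_0).$$

So $\|\mathcal R-\mathcal R_0\|_F\le4\|R-R_0\|_F$. Finally, $\int_0^\infty e^{\mathrm i\omega t}e^{t(A_0-\mathrm iG)}dt=-\mathrm i\mathcal R$. Plancherel's theorem and (B.2) give

$$\mathbb E\int_0^\infty\|e^{t(A_0-\mathrm iG)}-e^{tA_0}\|_F^2\,dt\le\frac{16}{2\pi}\cdot12\pi\gamma^2\alpha P=192\,\gamma^2\alpha\,p .\qquad∎$$
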